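# Piecewise Convex Estimation on Sobolev Balls and the Cost of Geometric Fidelity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function in a known Sobolev ball of order $m$ is observed with Gaussian noise at $n$ well-spread points. Its estimate is required to have no more change points of $\ell$-convexity than the function itself, where $1\le\ell\le m$. We give a two-stage estimator that meets this requirement with probability tending to one and has the optimal rate for every derivative of order $j<m$, uniformly over the ball. When there are $o(n^{1/(2m+1)})$ change points, it also matches the risk of any given pilot estimate of one such derivative, up to a term of lower order. For equally spaced points, equal variances and $m>\ell$, it then attains Pinsker's constant. In that case, if $j\le\ell$ and $\ell+3\le m\le 2\ell+j+1$, the threshold is exact: beyond it, the requirement forces a strictly larger minimax constant.

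## §1. Introduction

A fitted curve should not bend more often than the curve that produced the data. We ask how much accuracy this requirement costs.

Fix integers $m\ge\ell\ge1$. Write $\|u\|_i^2=\int_0^1|u^{(i)}|^2$, and give the Sobolev space $W_m=W_{m,2}[0,1]$ the norm
$$|||u|||^2=\sum_{i<m}u^{(i)}(0)^2+\|u\|_m^2 .$$
Points $0=x_0\le x_1\le\dots\le x_{k+1}=1$ and a choice of sign define a *cone with $k$ change points*,
$$V=\{u\in W_m:\ \pm(-1)^iu^{(\ell)}\ge0\ \text{ a.e. on }(x_i,x_{i+1}),\ 0\le i\le k\}.$$
Let $K(u)\le\infty$ be the least $k$ for which such a cone contains $u$. It counts local extrema when $\ell=1$ and inflection points when $\ell=2$. Put
$$B=\{u:|||u|||\le L\},\qquad B_k=\{u\in B:K(u)\le k\}.$$

We observe $y_i=f(t_i)+\epsilon_i$, $1\le i\le n$, with $f\in B$. The errors are independent centered normal variables with variances at most $\sigma^2$. The $t_i$ are distinct, and the part of $[0,1]$ nearest to each has length at most $c_0/n$. The numbers $m,L,\sigma$ are known. In the *standard case*, $t_i=i/n$ and all variances equal $\sigma^2$. Throughout, $N$ is the power of two with
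$$N\le n^{1/(2m+1)}<2N,\qquad\text{and}\qquad h=1/N .$$
The optimal squared error rate for $f^{(j)}$, $j<m$, is $h^{2(m-j)}$.

Riedel [15, Theorem 8] showed that a two-stage constrained spline keeps these rates, provided that its first stage selects a convex cone containing $f$ with high probability. In [16] he built such a first stage for a fixed $f$ with nondegenerate change points. That analysis does not exclude false change points outside the constrained intervals, and it leaves the constants in the risk unspecified. He suggested there that the risk ratio to an unconstrained smoother tends to one.

We drop the hypothesis that the cone contains $f$. Our first stage selects a cone that may be wrong, but that comes closer to $f$ than the estimation error whenever $K(f)=o(N)$. The results are as follows.

- **Theorem 5.** Uniformly over $B$, with no nondegeneracy assumption, our estimate has $K(\hat f)\le K(f)$ with high probability and attains all the optimal rates. For any one $j<m$, its risk exceeds that of an arbitrary pilot by at most $Ch^{2(m-j)}((K(f)+1)/N)^\gamma$, where $\gamma>0$. There is no logarithmic factor.
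- **Theorem 6.** In the standard case with $j\le\ell$, no method can make this excess negligible for every pilot once $K(f)$ may be of order $N$.
- **Theorem 7.** In the standard case with $m>\ell$, the exact minimax risk on $B_k$ under the requirement is Pinsker's whenever $k=o(N)$. If also $j\le\ell$ and $\ell+3\le m\le2\ell+j+1$, the condition $k=o(N)$ is necessary.

Mammen [10] obtained rates for least squares when the number of change points is bounded in advance. Sharp oracle inequalities for one mode or one inflection point are in [1,9]. Multiresolution methods [4,5,7] control the number of features without a smoothness bound, at rates containing logarithms. The sharp constant without shape requirements is due to Pinsker [14] and Nussbaum [13]. Efromovich [8] showed, for densities, that a prescribed order restriction does not change it. We know of no earlier result on the sharp constant when the change points are unknown and must not be overcounted.

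## §2. Convex analysis of a misspecified cone

We use the standard interpolation inequality [16, Lemma A.2]
$$\tau^i\|u\|_i\le C(\|u\|_0+\tau^m\|u\|_m),\qquad 0<\tau\le1,\quad 0\le i\le m, \tag{2.1}$$
and the norm $|u|_h^2=\|u\|_0^2+h^{2m}\|u\|_m^2$. A *dyadic* number is an integer power of two. For dyadic $s$, the operator $P_s$ replaces a function by its mean on each interval $[is,(i+1)s)$.

The next theorem is deterministic. It says that if $g-f$ has local averages of the size of noise, then the cone of $g$ contains a much better approximation to $f$ than $g$ need be.

**Theorem 1.** *Let $f,g\in W_m$, and let $V$ be a cone that contains $g$ and has at most $K(f)$ change points. Suppose that $d=g-f$ satisfies*
$$\|d\|_m\le C_0,\qquad \|P_sd\|_{L_4}\le C_0h^m(h/s)^{1/2}\quad\text{for all dyadic }s\le h^{1/2}. \tag{2.2}$$
*Then $|d|_h\le Rh^m$, and there is a $v\in V$ with $|v-g|_h\le Rh^m$ and*
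$$\|v-f\|_j^2\le R\,h^{2(m-j)}\min\Big\{1,\Big(\frac{K(f)+1}{N}\Big)^{\gamma}\Big\},\qquad 0\le j<m. \tag{2.3}$$
*Here $\gamma=\gamma(m,\ell)\in(0,1)$ and $R=R(m,\ell,C_0)$.*

**Proof:** Put $k=K(f)$, $D(x)=h^{-m}d(hx)$ and $U=D^{(\ell)}$. In Steps 1–4, $f$ and $g$ denote the functions rescaled in the same way. Unmarked integrals and $L_2$ norms are over $[0,N]$, and $C$ depends only on $m,\ell,C_0$. By (2.2) and Hölder's inequality, for dyadic $s\le\sqrt N$,
$$\int (D^{(m)})^2\le CN,\qquad \int(P_sD)^4\le CN/s^2,\qquad \int(P_sD)^2\le CN/s. \tag{2.4}$$

*Step 1: global bounds.* We have $\|D-P_sD\|\le s\|D'\|$, and (2.1) gives $\|D^{(i)}\|\le C(\|D\|+\|D^{(m)}\|)$. Taking a small fixed $s$ and absorbing the term in $\|D\|$, we get
$$\int\sum_{i\le m}(D^{(i)})^2\le CN. \tag{2.5}$$
Thus $|d|_h\le Ch^m$. If $0<\eta\le1$ and a set $X$ has measure $O(\eta N)$, then
$$\|D\|_{L_2(X)}\le |X|^{1/4}\|P_sD\|_{L_4}+s\|D'\|\le C\eta^{1/6}\sqrt N, \tag{2.6}$$
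on choosing $s\le 1$ of order $\eta^{1/6}$.

Set $\Gamma_0=(3\ell+5)m$ and $\Gamma=8\Gamma_0+8\ell+10$. Let $\eta$ be the smallest dyadic number with $\eta^{\Gamma+1}\ge(k+1)/N$. If $k=\infty$, or if $\eta$ exceeds a small constant, then $v=g$ proves the theorem. We therefore assume that $\eta$ is small. Put $M=\eta^{-\Gamma}$, so that $(k+1)M\le\eta N$.

*Step 2: cells and windows.* Partition $[0,N]$ into *cells* of length $1/\eta$. A cell $I$ is *heavy* if $\int_I\sum_{i\le m}(D^{(i)})^2>\eta^{-2}$. By (2.5), heavy cells have total length $O(\eta N)$. Any other cell is *flat* if $\int_I|U|<\eta^\ell$, and *rich* otherwise.

On a flat cell, Taylor's formula puts $D$ uniformly within $\eta$ of a polynomial $p$ of degree less than $\ell$. Let $s=2^{-\ell}/\eta$. If $P_sp=0$ on $I$, then $p$ has $2^\ell$ zeros and vanishes. Equivalence of norms and scaling give $\int_Ip^2\le C\int_I(P_sp)^2$. Hence, by (2.4),
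$$\sum_{I\text{ flat}}\int_ID^2\le C\int(P_sD)^2+C\eta^2N\le C\eta N. \tag{2.7}$$

Fix a cone with $k$ change points that contains $f$. Partition $[0,N]$ also into *windows* of length $M$. A window $J$ is *good* if neither this cone nor $V$ has a change point in its interior, and
$$\int_JD^2\le M/\eta,\qquad \int_J(P_{\sqrt M}D)^2\le\sqrt M/\eta .$$
By (2.4), (2.5) and $kM\le\eta N$, the other windows have total length $O(\eta N)$. The *core* of a window is what remains after removing a length $\eta M$ at each end. It is a union of cells.

*Step 3: moments in a good window.* Let $J=[z,z+M]$ be good. Split $[z,x]$ into full intervals of length $\sqrt M$ and a remainder. The Cauchy–Schwarz inequality gives
$$\Big|\int_z^xD\Big|\le\rho M\quad(x\in J),\qquad \rho=2\eta^{-1/2}M^{-1/4}=2\eta^{2\Gamma_0+2\ell+2}.$$
Integration by parts then shows, for $\zeta$ of bounded variation on $J$, that
$$\Big|\int_J\zeta D\Big|\le\rho M\,(\sup|\zeta|+{\rm TV}(\zeta)). \tag{2.8}$$

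Choose a smooth $\chi$ with compact support inside $J$, equal to one on the core, with $0\le\chi\le1$ and $|\chi^{(i)}|\le C(\eta M)^{-i}$ for $i\le m+1$. Let $p$ have degree less than $\ell$, with $\sup_J|p|\le1$. Then $|p^{(i)}|\le CM^{-i}$ on $J$. Applying (2.8) to $\zeta=(\chi p)^{(\ell)}$ gives
$$\Big|\int_J\chi Up\Big|\le\mu:=C\rho\,\eta^{-\ell-1}M^{1-\ell}. \tag{2.9}$$
Since $\eta$ is small, $\mu<\eta^\ell$.

Call a good window *active* if its core contains rich cells $I_1,\dots,I_\ell$ at mutual distances at least $\eta M$. In an inactive good window, a maximal separated family has fewer than $\ell$ members. The rich cells in its core therefore have total length $O(\eta M)$.

In an active window the two cones prescribe the same sign. Otherwise $U$ would have one sign on $J$, and (2.9) with $p=1$ would give $\eta^\ell\le\int_{I_1}|U|\le\mu$.

*Step 4: moving from $g$ toward $f$ in an active window.* By symmetry, suppose that both cones require a nonnegative $\ell$-th derivative on $J$. There are functions $\psi_i$, supported in $I_i$, with
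$$0\le\psi_i\le|U|,\qquad \int\psi_i\ge\eta^{\Gamma_0}/C,\qquad \|\psi_i^{(m-\ell)}\|\le C\eta^{-\Gamma_0}. \tag{2.10}$$
For $m=\ell$, take $\psi_i=|U|1_{I_i}$. For $m>\ell$, we have $|U|\ge\eta^{\ell+1}$ at some point of $I_i$, and $\int_{I_i}(U')^2\le\eta^{-2}$. So $|U|\ge\eta^{\ell+1}/2$ on a subinterval of length $\eta^{2\ell+4}/4$. Take a fixed smooth bump scaled to this height and width.

For $p$ of degree less than $\ell$, the number $\lambda_i(p)=\int\psi_ip/\int\psi_i$ is a value of $p$ on the closure of $I_i$. Lagrange's formula gives
$$\sup_J|p|\le\ell\,\eta^{1-\ell}\max_i|\lambda_i(p)| .$$
Thus the $\lambda_i$ form a basis of the dual of this space of polynomials. There is therefore a function $q=\sum a_i\psi_i$ with
$$\int qp=(1-\eta)\int\chi Up\qquad\text{whenever }\deg p<\ell. \tag{2.11}$$
Taking $p$ with $\lambda_i(p)={\rm sign}\,a_i$ and using (2.9), we find
$$\sum_i|a_i|\int\psi_i\le C\rho\,\eta^{-2\ell}M^{1-\ell}. \tag{2.12}$$
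By (2.10), $|a_i|\le C\eta^{\Gamma_0+2}$. Consequently $|q|\le\eta|U|$ and $\|q^{(m-\ell)}\|\le1$.

Let $\mathcal I$ denote integration from $z$, and define on $J$
$$H=\mathcal I^\ell\big[(1-\eta)\chi U-q\big].$$
By (2.11), $H$ vanishes near both ends of $J$. Moreover,
$$(g-H)^{(\ell)}=\big(1-(1-\eta)\chi\big)g^{(\ell)}+(1-\eta)\chi f^{(\ell)}+q\ \ge\ 0 . \tag{2.13}$$
This is clear where $q=0$. Elsewhere $\chi=1$, and the first two terms sum to at least $\eta(g^{(\ell)}+f^{(\ell)})\ge\eta|U|\ge|q|$. Leibniz's rule gives
$$\int_J(H^{(m)})^2\le C\int_J\sum_{i\le m}(D^{(i)})^2+C. \tag{2.14}$$

To compare $H$ with $D$, integrate by parts:
$$\mathcal I^\ell(\chi U)=\chi D+\sum_{i=1}^{\ell}(-1)^i\binom{\ell}{i}\mathcal I^i(\chi^{(i)}D).$$
Each value of $\mathcal I^i(\chi^{(i)}D)$ has the form $\int_J\zeta D$ with $\sup|\zeta|+{\rm TV}(\zeta)\le C\eta^{-i-1}/M$. By (2.8), it is $O(\rho\eta^{-\ell-1})$. By (2.12), $|\mathcal I^\ell q|\le C\rho\eta^{-2\ell}$. Hence
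$$|D-H|\le\big(1-(1-\eta)\chi\big)|D|+C\eta\qquad\text{on }J. \tag{2.15}$$

*Step 5: summation.* Set $H=0$ outside the active windows. In the original coordinates, put $v(t)=g(t)-h^mH(t/h)$. Then $v\in V$ by (2.13), and $\|v-g\|_m\le C$ by (2.5) and (2.14).

Let $X$ be the union of the windows that are not good, the heavy cells, the parts of windows outside their cores, and the rich cells in the cores of inactive good windows. Then $|X|=O(\eta N)$, and $|D-H|\le|D|+C\eta$ on $X$. Any other point lies in a flat cell where $H=0$, or in the core of an active window. Combining (2.5), (2.6), (2.7) and (2.15) gives
$$\int(D-H)^2\le C\eta^{1/3}N .$$
Thus $\|v-f\|_0\le Ch^m\eta^{1/6}$, $\|v-f\|_m\le C$ and $|v-g|_h\le Ch^m$. Now (2.1) with $\tau=h\eta^{1/(6m)}$ yields (2.3), with $\gamma=1/(3m(\Gamma+1))$. ∎

## §3. Change point selection

The first stage chooses a function with the fewest change points in a confidence region. This principle is due to Donoho [6], Davies and Kovac [4], and Davies, Kovac and Meise [5]. The regions in [4,5] bound the largest local average of the residuals. We bound an $L_4$ norm at each scale instead, which avoids the logarithm and is all that Theorem 1 needs.

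Let $\bar y$ and $\bar u$ be the step functions equal to $y_i$ and $u(t_i)$ at the points nearest to $t_i$. Call $u\in B$ *adequate* if
$$\|P_s(\bar y-\bar u)\|_{L_4}<3\tau_s\quad\text{for all dyadic }s\le h^{1/2},\qquad \tau_s=\sigma\Big(\frac{c_0}{ns}\Big)^{1/2}. \tag{3.1}$$

Fix a sequence of functions in $B$, each with finite $K$, that contains a $W_m$-dense subset of every $B_k$, $k<\infty$. It is dense in $B$, because the polynomials in $B$ are. Among its adequate members with least $K$, let $g$ be the first. If there is none, put $g=0$. Let $\hat V$ be a cone with $K(g)$ change points that contains $g$, fixed in advance for each possible $g$.

**Theorem 2.** *Let $p_n=3\exp(-N^{1/4})$. There is an event $\Omega$, depending only on the errors, with ${\bf P}(\Omega)\ge1-p_n$ and the following property. For every $f\in B$, on $\Omega$, we have $K(g)\le K(f)$, and (2.2) holds with $C_0=C_0(m,L,\sigma,c_0)$.*

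**Proof:** Let $\bar\epsilon=\bar y-\bar f$, and let $\Omega$ be the event that $f$ is adequate. Each value of $P_s\bar\epsilon$ is centered normal with variance at most $\tau_s^2$. So ${\bf E}\|P_s\bar\epsilon\|_{L_4}\le3^{1/4}\tau_s$.

Since $\|P_su\|_{L_4}\le s^{-1/4}\|u\|_0$, the norm $\|P_s\bar\epsilon\|_{L_4}$ is a Lipschitz function of the standardized errors, with constant $s^{1/4}\tau_s$. A 1-Lipschitz function of a standard normal vector exceeds its mean by at least $x$ with probability at most $e^{-x^2/2}$ [2, Theorem 5.6]. Therefore
$${\bf P}(\|P_s\bar\epsilon\|_{L_4}\ge3\tau_s)\le\exp(-s^{-1/2}).$$
The sum of these bounds over dyadic $s\le h^{1/2}$ is at most $p_n$.

Adequacy is an open condition in the uniform norm, since $\tau_s\to\infty$ as $s\to0$. On $\Omega$ the sequence therefore has an adequate member with at most $K(f)$ change points. So $g$ is adequate and $K(g)\le K(f)$.

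For $d=g-f$ we now have $|||d|||\le2L$ and $\|P_s\bar d\|_{L_4}\le6\tau_s$. Also $|d-\bar d|\le(c_0/n)^{1/2}\|d\|_1\le Cn^{-1/2}$. Thus $\|P_sd\|_{L_4}\le C(ns)^{-1/2}$, and (2.2) follows from $1/n\le h^{2m+1}$. ∎

## §4. False inflection points of a Bayes estimate

For the lower bounds we construct Gaussian priors whose posterior mean has more change points than the function itself. In this section we work in the standard case and fix $j<m$. Write $[\zeta]=(2\pi)^{-1}\int\zeta(\omega)\,d\omega$.

Let $S\ge0$ be even, bounded and supported in $[-1,1]$, with $[S]>0$. Let $G$ be the centered stationary Gaussian process with spectrum $S$, that is, with covariance $[e^{i\omega x}S]$. Its paths are analytic. Its covariance tends to zero, so it is mixing and the ergodic theorem applies to every nonzero shift. Take $b\asymp h$, $T=1/b$ and a smooth deterministic trend $A$. The prior is
$$f(t)=\sigma(nb)^{-1/2}F(t/b),\qquad F=A+G. \tag{4.1}$$

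In all our uses, $A^{(m)}$ is a fixed periodic function, with mean square $e_A$, and $A^{(i)}(0)=o(T^{m-i})$ for $i<m$. The ergodic theorem then gives
$$|||f|||^2=\frac{\sigma^2}{nb^{2m+1}}\big([\omega^{2m}S]+e_A\big)+o_P(1). \tag{4.2}$$

With $\Delta=1/(nb)$, the rescaled data are $Y_i=F(i\Delta)+\Delta^{-1/2}z_i$, where the $z_i$ are standard normal. Extend them to all integers $i$ with further independent errors. The sequence $Y_i-A(i\Delta)$ has spectrum $1+S$ on $|\omega|<\pi/\Delta$ once $\Delta<\pi$. The conditional mean of $F$ given all the $Y_i$ is then the Wiener filter
$$F_*(x)=A(x)+\Delta\sum_{i\in\mathbb Z}W(x-i\Delta)\big(Y_i-A(i\Delta)\big),\qquad \widehat W=\frac S{1+S}. \tag{4.3}$$
Indeed, by Poisson summation the filter multiplies frequency $\omega$ by $\widehat W(\omega)$, so $F-F_*$ is uncorrelated with the data and hence independent of them. The processes $F_*-A$ and $F-F_*$ are stationary, with spectra $S^2/(1+S)$ and $S/(1+S)$. Their laws do not depend on $n$.

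Given $\hat f\in W_m$, let $\hat F$ be its rescaling as in (4.1), and put
$$\Lambda^2=\int_0^T(\hat F^{(j)}-F_*^{(j)})^2 .$$

**Theorem 3.** *If ${\bf P}(\mathcal A_n)\to1$ under the prior, then every estimator satisfies*
$${\bf E}\big(\|\hat f-f\|_j^2\,1_{\mathcal A_n}\big)\ge\frac{\sigma^2}{nb^{2j+1}}\Big(\Big[\frac{\omega^{2j}S}{1+S}\Big]+\frac{{\bf E}(\Lambda^21_{\mathcal A_n})}{2T}-o(1)\Big). \tag{4.4}$$

**Proof:** Expanding the square gives
$$\int_0^T(\hat F^{(j)}-F^{(j)})^2=\int_0^T(F^{(j)}-F_*^{(j)})^2+\Lambda^2-2\Lambda\xi ,$$
where $\xi$ is the inner product of $F^{(j)}-F_*^{(j)}$ with a unit vector determined by the extended data. Since $\omega^{2j}S/(1+S)\le1$, we have ${\bf E}\xi^2\le1$. The last two terms sum to at least $\Lambda^2/2-2\xi^2$. The first term, divided by $T$, tends in probability to $[\omega^{2j}S/(1+S)]$ by the ergodic theorem. ∎

We next choose a trend whose $\ell$-th derivative dips just below zero once in each period. The true function escapes such a dip more often than $F_*$ does, because its variance is larger. Put
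$$\nu=[\omega^{2\ell}S],\qquad \theta=\nu^{-1}\Big[\frac{\omega^{2\ell}S}{1+S}\Big]\in(0,1),\qquad a=a_0\theta^{-2},$$
where $a_0\ge1$ is a large absolute constant. For a fixed $w\ge4$, define $A$ by
$$A^{(\ell)}(x)=\sqrt\nu\,\Big(aw^2\big(1-\cos(2\pi x/w)\big)-1\Big),\qquad A^{(i)}(0)=0\quad(i<\ell). \tag{4.5}$$

**Theorem 4.** *Let $j\le\ell$ and use the trend (4.5). With probability tending to one, $K(f)\le2T/w$, and every $\hat f\in W_m$ with $K(\hat f)\le K(f)$ satisfies*
$$\Lambda^2\ge c_\ell\,\nu\,\theta^{3\ell+5}\,T/w, \tag{4.6}$$
*where $c_\ell>0$ depends only on $\ell$.*

**Proof:** Put $u=A^{(\ell)}/\sqrt\nu$ and $Z=G^{(\ell)}/\sqrt\nu$. Then ${\bf Var}\,Z=1$, ${\bf Var}\,Z'\le1$, and
$$8ax^2-1\le u(x)\le2\pi^2ax^2-1\qquad(|x|\le w/2).$$
Let $\phi$ and $\Phi$ be the standard normal density and distribution function. As in [15, §4], we count zeros by the curve-crossing formula of Cramér and Leadbetter [3, Chapter 13]. The expected number of zeros of $u+Z$ in one period equals
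$$\int_{-w/2}^{w/2}\phi(u)\,{\bf E}|u'+Z'|\,dx\ \le\ \int_{-w/2}^{w/2}\phi(u)(|u'|+1)\,dx\ \le\ 2\Phi(1)+Ca^{-1/2}. \tag{4.7}$$
The last step uses the lower bound on $u$, and that $u$ is monotone on each half period with minimum $-1$.

Set $\tau=\theta/16$ and $\delta=(\tau/(2\pi^2a))^{1/2}\le1/4$. Let $\psi$ be a fixed smooth probability density on $[-1,1]$, with compact support in the interior, and let $\psi_\delta=\delta^{-1}\psi(\cdot/\delta)$. Define
$$X_{p,i}=\nu^{-1/2}\int\psi_\delta(x-pw-i)F_*^{(\ell)}(x)\,dx,\qquad p\in\mathbb Z,\quad i=-1,0,1 .$$
These variables are normal, with variance at most $1-\theta$. The mean is at most $\tau-1$ for $i=0$, and at least $3a$ for $i=\pm1$.

Say that period $p$ has a *dip* if $X_{p,0}\le-\tau$ and $X_{p,\pm1}\ge\tau$. Since $(1-2\tau)/\sqrt{1-\theta}\ge1+\theta/4$, a dip has probability at least
$$\Phi(1+\theta/4)-Ca^{-1/2}\ \ge\ \Phi(1)+\theta/25-Ca^{-1/2}.$$
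Choose $a_0$ so that this is at least $\Phi(1)+\theta/30$, and so that (4.7) is at most $2(\Phi(1)+\theta/100)<2$. By the ergodic theorem, with probability tending to one, $K(f)\le2T/w$ and the complete periods in $[0,T]$ contain at least $K(f)/2+\theta T/(50w)$ dips.

Suppose that $K(\hat f)\le K(f)$. Form the same three averages with $\hat F$ in place of $F_*$. Whenever their signs are $+,-,+$, that period contains two change points of $\hat F$. So in at least $\theta T/(50w)$ periods, one of the averages differs from $X_{p,i}$ by at least $\tau$. Integrating by parts $\ell-j$ times shows that each such period contributes at least
$$\nu\tau^2\big/\|\psi_\delta^{(\ell-j)}\|_{L_2}^2\ \ge\ c\,\nu\tau^2\delta^{2\ell+1}$$
to $\Lambda^2$. Since $\delta$ is a constant multiple of $\theta^{3/2}$, (4.6) follows. ∎

## §5. Two-stage estimators and the cost of geometric fidelity

Fix $j<m$. Let $\tilde f_j\in L_2[0,1]$ be any pilot estimate of $f^{(j)}$. It may use the same data, and it may be tuned in any way. Take $g$ and $\hat V$ from §3, and take $R$ from Theorem 1 for the constant $C_0$ of Theorem 2. The second stage is the convex problem
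$$\hat f={\rm argmin}\,\big\{\|u^{(j)}-\tilde f_j\|_0:\ u\in\hat V,\ |u-g|_h\le Rh^m\big\}. \tag{5.1}$$
The feasible set contains $g$ and is closed, bounded and convex in $W_m$. So minimizers exist, and we take the one nearest to $g$ in $|\cdot|_h$.

**Theorem 5.** *Let $m\ge\ell\ge1$ and $0\le j<m$. For every $f\in B$, with probability at least $1-3\exp(-N^{1/4})$,*
$$K(\hat f)\le K(f),\qquad \|\hat f-f\|_i^2\le Ch^{2(m-i)}\quad(0\le i\le m), \tag{5.2}$$
$$\|\hat f-f\|_j^2\le\|\tilde f_j-f^{(j)}\|_0^2+Ch^{2(m-j)}\min\Big\{1,\Big(\frac{K(f)+1}N\Big)^\gamma\Big\}. \tag{5.3}$$
*Both error bounds also hold in expectation. The constant $C$ depends only on $m,\ell,L,\sigma,c_0$.*

**Proof:** Work on the event $\Omega$ of Theorem 2. Since $\hat f\in\hat V$, we have $K(\hat f)\le K(g)\le K(f)$. Theorem 1 gives $|\hat f-f|_h\le2Rh^m$, so (5.2) follows from (2.1).

The function $v$ of Theorem 1 is feasible in (5.1). Hence $r=\tilde f_j-\hat f^{(j)}$ satisfies $\langle r,\hat f^{(j)}-v^{(j)}\rangle\ge0$ in $L_2$. Therefore
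$$\begin{aligned}\|\tilde f_j-f^{(j)}\|_0^2&\ge\|\hat f-f\|_j^2+\|r\|_0^2+2\langle r,v^{(j)}-f^{(j)}\rangle\\ &\ge\|\hat f-f\|_j^2-\|v-f\|_j^2 .\end{aligned}$$
Now (2.3) gives (5.3).

Off $\Omega$ we still have $\|\hat f-f\|_i\le C$, because $f,g\in B$ and $|\hat f-g|_h\le Rh^m$. Since $p_n\le Ch^{2m+1}$, the bounds hold in expectation. ∎

The last inequality is a version, for a cone that misses $f$, of the projection inequality of Utreras [17] used in [15]. Projecting a smoother onto a prescribed shape constraint is studied in [11,12].

**Corollary.** *For fixed $f\in B$ with $K(f)<\infty$ and all large $n$, we have $K(\hat f)=K(f)$ on $\Omega$. If $m>\ell$, then on $\Omega$ every change point $x$ of $\hat f$ satisfies $|f^{(\ell)}(x)|\le Ch^{m-\ell-1/2}$.*

**Proof:** A bounded sequence in $W_m$ with fewer than $K(f)$ change points has a subsequence that converges weakly and in $L_2$, with convergent change points. The sign conditions pass to the limit, so the limit is not $f$. Together with (5.2), this proves the first claim. For the second, apply $\sup|u^{(\ell)}|^2\le C(h^{-1}\|u\|_\ell^2+h\|u\|_{\ell+1}^2)$ to $u=\hat f-f$. ∎

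By (5.3), the excess over the pilot is $o(h^{2(m-j)})$ uniformly on $B_k$ whenever $k=o(N)$. For any pilot whose risk is at least of order $h^{2(m-j)}$, the risk ratio is thus at most $1+o(1)$. This is the absence of loss anticipated in [16], here obtained for the estimator (5.1).

We now show that the range $k=o(N)$ cannot be enlarged. Fix $\alpha\in(0,1)$. Call a $W_m$-valued estimator *faithful on $B_k$* if
$${\bf P}_f\big(K(\hat f)>K(f)\big)\le\alpha\qquad\text{for all }f\in B_k .$$

**Theorem 6.** *In the standard case, let $j\le\ell\le m$, $j<m$ and $c>0$. There are affine pilots $\tilde f_j$ and a constant $c'>0$ such that, for large $n$ and $k\ge cN$, every estimator faithful on $B_k$ satisfies*
$$\sup_{f\in B_k}\Big({\bf E}_f\|\hat f-f\|_j^2-{\bf E}_f\|\tilde f_j-f^{(j)}\|_0^2\Big)\ge c'h^{2(m-j)} .$$

**Proof:** Use (4.1) and (4.5) with a smooth $S$, with $w=4$, and with $b$ a large constant multiple of $h$. By (4.2) and Theorem 4, the event $\mathcal A_n=\{f\in B_k\}$ has probability tending to one. Faithfulness shows that $\mathcal A_n$ and (4.6) hold together with probability at least $1-\alpha-o(1)$. So the middle term in (4.4) stays bounded away from zero.

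For the pilot, keep only the terms $1\le i\le n$ in (4.3), differentiate $j$ times and rescale. At $x$, the omitted terms have variance at most
$$C\Delta\sum_{i\notin[1,n]}W^{(j)}(x-i\Delta)^2 .$$
Since $W$ is a Schwartz function, the integral of this over $[0,T]$ is $O(1)$. The Bayes risk of the pilot is therefore
$$\frac{\sigma^2}{nb^{2j+1}}\Big(\Big[\frac{\omega^{2j}S}{1+S}\Big]+o(1)\Big).$$
Subtract this from (4.4), and note that $1/(nb^{2j+1})\asymp h^{2(m-j)}$. ∎

Finally we turn to the minimax constant. Let
$$\mathcal R_n(k)=\inf_{\hat f\text{ faithful on }B_k}\ \sup_{f\in B_k}{\bf E}_f\|\hat f-f\|_j^2 ,$$
which is nondecreasing in $k$. Put $\beta=m-j$ and
$$r_0=[\omega^{2j}(1-|\omega|^\beta)_+]=\frac{\beta}{\pi(2j+1)(m+j+1)},$$
$$e_0=[|\omega|^{2j+\beta}(1-|\omega|^\beta)_+]=\frac{\beta}{\pi(2m+1)(m+j+1)} .$$
Pinsker's bandwidth and risk are
$$b_*=\Big(\frac{\sigma^2e_0}{nL^2}\Big)^{1/(2m+1)},\qquad \mathcal R_n^*=\frac{\sigma^2r_0}{nb_*^{2j+1}}\asymp h^{2(m-j)} .$$

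**Theorem 7.** *In the standard case, let $m>\ell\ge1$ and $0\le j<m$.*

*(a) If $k_n=o(N)$, then $\mathcal R_n(k_n)/\mathcal R_n^*\to1$. On the whole ball, $\mathcal R_n(\infty)=O(\mathcal R_n^*)$.*

*(b) Suppose also that $j\le\ell$ and $\ell+3\le m\le2\ell+j+1$. Then $\liminf_n\mathcal R_n(\lfloor cN\rfloor)/\mathcal R_n^*>1$ for every $c>0$. Consequently*
$$\mathcal R_n(k_n)/\mathcal R_n^*\to1\quad\text{if and only if}\quad k_n=o(n^{1/(2m+1)}).$$

**Proof:** *Upper bounds in (a).* By Theorem 5, it suffices to find a pilot with risk at most $(1+o(1))\mathcal R_n^*$ on $B$. We use Pinsker's filter [14], and give the details for derivatives on an interval.

Let $\kappa$ be smooth and compactly supported, with $|1-\hat\kappa(\omega)|\le Q|\omega|^\beta$, and let $b\asymp h$. Consider
$$\tilde f_j(t)=\frac1{nb^{j+1}}\sum_iy_i\,\kappa^{(j)}\Big(\frac{t-t_i}b\Big)$$
on a set $X$ of points $t$ for which $t-b\,{\rm supp}\,\kappa\subset[0,1]$. Its integrated variance is
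$$(1+o(1))\,|X|\,\sigma^2\|\kappa^{(j)}\|_{L_2}^2/(nb^{2j+1}).$$
Its mean is $b^{-1}\kappa(\cdot/b)*f^{(j)}$, up to a Riemann sum error $O(1/(nb^{j+1}))=o(b^\beta)$ that is uniform on $B$. Extend $f$ to the line with $f^{(m)}=0$ outside $[0,1]$. The remaining bias is the convolution of $f^{(m)}$ with a compactly supported function whose transform is $(\hat\kappa(b\omega)-1)/(i\omega)^\beta$. So the integrated squared bias is at most $(Q^2+o(1))b^{2\beta}L^2$.

Fix $\eta\in(0,1)$. Smooth the function $(1-(|\omega|-2\delta)_+^\beta)_+$ with an even mollifier supported in $[-\delta,\delta]$. The result is the transform of a Schwartz kernel that satisfies the bound with $Q=1$. Cut this kernel off far from the origin, and restore its moments of order less than $\beta$ by adding small multiples of fixed test functions. The change tends to zero in the Schwartz topology. For small $\delta$ we obtain a compactly supported $\kappa$ with
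$$Q\le1+\eta,\qquad \|\kappa^{(j)}\|_{L_2}^2\le[\omega^{2j}(1-|\omega|^\beta)_+^2]+\eta=r_0-e_0+\eta .$$

Use this kernel with $b=b_*$, except on two boundary strips of length $O(b_*)$. There use fixed one-sided kernels of order $\beta$, with $b=\eta b_*$. The strips contribute at most $(C\eta^{2\beta}+o(1))\mathcal R_n^*$. Since $b_*^{2\beta}L^2=\sigma^2e_0/(nb_*^{2j+1})$, the total risk is at most $(1+C\eta+o(1))\mathcal R_n^*$. Now let $\eta\to0$ slowly.

*The prior for the lower bounds.* For large fixed $w$, take
$$S(\omega)=(|\omega|^{-\beta}-1)\,1\{w^{-2}\le|\omega|\le1\},\qquad nb^{2m+1}L^2=\sigma^2(e_0+w^{-3/2}).$$
Then $[\omega^{2m}S]\le e_0$ and $[\omega^{2j}S/(1+S)]\ge r_0-w^{-2}$. By (4.2), $f\in B$ with probability tending to one if $e_A<w^{-3/2}$. Whenever $\mathcal A_n=\{f\in B_k\}$ has probability tending to one, Theorem 3 gives
$$\frac{\sup_{B_k}{\bf E}_f\|\hat f-f\|_j^2}{\mathcal R_n^*}\ \ge\ \frac{r_0-w^{-2}+{\bf E}(\Lambda^21_{\mathcal A_n})/(2T)}{r_0\,(1+w^{-3/2}/e_0)}-o(1). \tag{5.4}$$

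*Lower bound in (a).* Take $A(x)=T^{3/4}x^\ell/\ell!$. Since $m>\ell$, (4.2) applies with $e_A=0$. The Sobolev inequality gives $\sup_{[0,T]}|G^{(\ell)}|=O_P(T^{1/2})$. Hence $f\in B_0$ with probability tending to one. Drop the term in $\Lambda$ from (5.4) and let $w\to\infty$.

*Proof of (b).* Take the trend (4.5). We have $\nu\theta\ge1/C$. Since $\beta\le2\ell+1$, we also have $\nu\le C\log w$. Therefore $\theta\ge1/(C\log w)$ and $a\le C\log^2w$. Since $m\ge\ell+3$,
$$e_A\le C\nu a^2w^{4-2(m-\ell)}\le Cw^{-2}\log^5w<w^{-3/2}$$
for large $w$. By Theorem 4, with probability tending to one, $K(f)\le2T/w\le CN/w$, where $C$ does not depend on $w$. So (5.4) applies with $k=\lfloor cN\rfloor$ when $w$ is large.

For a faithful estimator, $\mathcal A_n$ and (4.6) hold together with probability at least $1-\alpha-o(1)$. Thus
$$\liminf_n\frac{\mathcal R_n(\lfloor cN\rfloor)}{\mathcal R_n^*}\ \ge\ \frac{r_0-w^{-2}+c''(1-\alpha)\,w^{-1}(\log w)^{-3\ell-5}}{r_0\,(1+w^{-3/2}/e_0)},$$
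with $c''>0$ independent of $w$. The right side exceeds one for large $w$. If $k_n/N$ does not tend to zero, apply this bound along a subsequence. ∎

For the mean integrated square error, $j=0$, part (b) covers $\ell+3\le m\le2\ell+1$. This includes ordinary inflection points with $m=5$. In this range, geometric fidelity on the whole Sobolev ball preserves the rate but strictly increases the constant. We do not know whether Pinsker's constant survives for $k\asymp N$ outside the range of (b).

The exponent $\gamma$ given by our proof is very small, and we claim no efficient algorithm for the first stage. Unlike [4,5], the method uses a bound $L$ on the Sobolev norm. For a given sequence $k_n=o(N)$, one may replace $L$ in the two stages by a bound that grows slowly enough for $C((k_n+1)/N)^\gamma$ to tend to zero. Fidelity and the negligible excess in (5.3) then hold on $B_{k_n}$ for every fixed radius, while the error bounds in (5.2) lose a slowly growing factor.
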